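\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bfseries The proximal subgradient algorithm on piecewise quadratic problems: bounded switching without extrapolation, universality with it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On quadratic programs over polytopes, the proximal subgradient algorithm converges linearly with or without extrapolation. We show that the two cases are nevertheless very different. Suppose that the data are piecewise linear-quadratic, the linearized terms are differentiable, and the step is constant and sufficiently short. Without extrapolation, every run in a given bounded set then consists of a uniformly bounded number of affine recurrences. Hence the active set changes a bounded number of times, with no convexity, second-order or strict complementarity assumption. For a fixed rational quadratic program over a polytope, the exact limit can be computed in time polynomial in the bit length of the starting point. In contrast, for every admissible nonzero choice of constant rational extrapolation parameters, we construct a single box-constrained quadratic program on which the algorithm simulates a universal machine. Neither its limit nor the constants in its linear rate can be computed from the starting point. We also show that FISTA simulates a universal machine on a fixed strongly convex LASSO problem. Both constructions use degenerate instances and exact arithmetic.
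\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 90C20, 65K05, 68Q17.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{x\in C} F(x):=f(x)+h(Ax)-g(x), \tag{P}
\end{equation}
in which $C\subseteq\R^d$ is closed, $f$ is proper and lower semicontinuous, $A$ is linear, $\nabla h$ is $\ell$-Lipschitz, and $g$ is $\beta$-weakly convex. Pham, Dao, Shah, Sultanova, Li and Islam \cite{P} proposed a proximal subgradient algorithm for \eqref{eq:P} with two extrapolation parameters. Its update formula includes those of the proximal gradient method, the projected heavy ball method and FISTA \cite{BT}. When $F$ is quadratic and $C$ is a polytope, they obtain $\|x_n-x^*\|\le\gamma\rho^n$ for some $\gamma>0$ and $\rho<1$ \cite[Theorem~3.4 and Remark~3.5]{P}; see also \cite{LP,LT}. This conclusion has the same form for all admissible parameters. It leaves open what the iterates eventually do, whether $\gamma$ and $\rho$ can be determined, and whether extrapolation affects the answers.

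The usual tool for such questions is active set identification. If the limit satisfies strict complementarity, the iterates reach a fixed face or manifold after finitely many steps, and the method can then be linearized \cite{BM,HL}. This applies to both plain and inertial methods \cite{LFP,TBZ}. Without strict complementarity, Fadili, Malick and Peyr\'e \cite{FMP} proved for a class of convex problems that the active structure eventually lies between two extreme ones. Their result allows it to change forever. Acceleration is also known to disturb identification in examples \cite{BI}.

We prove the following dichotomy.
\begin{itemize}
\item \emph{Without extrapolation, the active set settles even at degenerate limits.} Under the piecewise linear-quadratic assumption (H) of Section~\ref{sec:alg}, all runs in a bounded set change their active set a uniformly bounded number of times (Theorem~\ref{t:switch}). For a fixed rational instance with one convex proximal piece, the last affine regime begins within $O(L)$ steps, where $L$ is the bit length of $x_0$, and the limit is computable in polynomial time (Theorem~\ref{t:exact}).
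\item \emph{Arbitrarily small extrapolation makes the algorithm universal.} For all admissible constant rational parameters other than zero, there is a quadratic instance over a box whose limit is not a computable function of $x_0$ (Theorem~\ref{t:univ}). FISTA, with its usual variable parameters and no restart, simulates a universal machine on a LASSO problem with condition number arbitrarily close to one (Theorem~\ref{t:fista}).
\end{itemize}
The constants in the first item depend on the instance, and we claim no polynomial dependence on its size. When the instance is part of the input, finding a KKT point of a box-constrained quadratic program is CLS-complete \cite{FGHS}.

The first proof uses Toland duality \cite{T}, uniform length estimates in the spirit of \cite{J,K}, and a monotone Rayleigh quotient as in nonlinear power methods \cite{HB}. Its main step is an exact reduction of dimension near each nonlinear eigenvector. For the second, we use the known universality of piecewise affine maps \cite{KCG,SS}. Those maps have nonsymmetric matrices, whereas a Hessian is symmetric. The idea of directing the flow of information in a symmetric network by a clock comes from the theory of Hopfield networks, where universality is obtained with an external clock \cite{SOA}. We show that extrapolation supplies an internal clock, which runs forever while the iterates converge.

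Section~\ref{sec:pre} collects the tools. Section~\ref{sec:alg} proves the dichotomy, Section~\ref{sec:case} treats compressed sensing and power flow models, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\N=\{0,1,\dots\}$, $\iota_C$ for the indicator function of $C$, $x_+$ for the coordinatewise positive part, and $\mathbf 1$ for a vector of ones. The sign of a real number is $-1$, $0$ or $1$.

A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The conjugate of a proper convex PLQ function is PLQ \cite[Theorem~11.14]{RW}. For finitely many differentiable PLQ functions on a Euclidean space $E$, we can cover $E$ by finitely many full-dimensional polyhedra, called \emph{cells}, on which all of them are quadratic. Their gradients are affine on each cell and Lipschitz on $E$.

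Let $\psi$ be one of these functions and let $\bar y\in E$. For all small $z$,
\begin{equation}\label{eq:loc}
\psi(\bar y+z)=\psi(\bar y)+\langle\nabla\psi(\bar y),z\rangle+\widetilde\psi(z),
\end{equation}
where $\widetilde\psi$ is a quadratic form on the tangent cone $T_\sigma$ at $\bar y$ of each cell $\sigma\ni\bar y$. By homogeneity, $\widetilde\psi$ is differentiable on $E$, and it is convex or strongly convex whenever $\psi$ is. For small $z$, we have $\bar y+z\in\sigma$ if and only if $z\in T_\sigma$.

We use the {\L}ojasiewicz inequality in the following form \cite{BDL,K}. If $V$ is semialgebraic and $C^1$ near $\bar y$, then $|V-V(\bar y)|^\theta\le K\|\nabla V\|$ near $\bar y$ for some $\theta\in[\frac12,1)$ and $K>0$.

\begin{lemma}[Uniform localization]\label{l:length}
Let $X$ be compact, let $\mathcal O$ be a finite open cover of $X$, and let $c>0$. Let $V_1,\dots,V_m$ be semialgebraic and $C^1$ near $X$, and set $V=\min_iV_i$. There is $N$ with the following property. Suppose that each step of a finite or infinite sequence $(y_n)$ in $X$ has an index $i_n$ such that, with $\Delta_n=\|y_{n+1}-y_n\|$,
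\begin{equation}\label{eq:descent}
V(y_n)=V_{i_n}(y_n),\qquad V(y_{n+1})\le V(y_n)-c\Delta_n^2,\qquad c\|\nabla V_{i_n}(y_n)\|\le\Delta_n.
\end{equation}
Then the sequence can be cut into at most $N$ consecutive parts, each contained in a member of $\mathcal O$.
\end{lemma}
\begin{proof}
By compactness, there are a finite set $\Gamma\subset\R$, $\theta\in[\frac12,1)$ and $K$ such that $\dist(V_i(y),\Gamma)^\theta\le K\|\nabla V_i(y)\|$ on $X$ for all $i$. The intervals $J_n=(V(y_n)-c\Delta_n^2,V(y_n)]$ are disjoint and lie in $J=[\min_XV,\max_XV]$. Since $\Delta_n$ is bounded and $1/\theta\le2$, we have $\dist(t,\Gamma)\le K'\Delta_n^{1/\theta}$ on $J_n$. Therefore
\[
c(K')^{-\theta}\sum_n\Delta_n\le\int_J\dist(t,\Gamma)^{-\theta}\,dt<+\infty,
\]
so $\sum_n\Delta_n\le\Lambda$ with $\Lambda$ independent of the sequence. Choose $\delta>0$ such that every open ball of radius $\delta$ in $X$ lies in a member of $\mathcal O$. Begin a new part whenever the distance to the first point of the current part is at least $\delta$. This gives at most $1+\Lambda/\delta$ parts.
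\end{proof}

A \emph{counter machine} has finitely many states and finitely many counters with values in $\N$. An increment state raises one counter and moves to a prescribed state. A test state branches according to whether a counter is zero, and lowers it if it is not. The halting state is absorbing. We fix a universal counter machine $\mathcal M$. It is undecidable whether $\mathcal M$ halts on a given input $k\in\N$ \cite[Chapter~14]{M}. The next encoding is standard; compare \cite{KCG,SS}.

\begin{lemma}[A universal recurrence]\label{l:machine}
There is a matrix $U\in\Z^{p\times p}$ such that the successive configurations of $\mathcal M$ on input $k$ are encoded by nonzero vectors $w_n\in\N^p$ satisfying $w_{n+1}=(Uw_n)_+$. The vector $w_0$ is computable from $k$. The first coordinate of $w_n$ is $1$ if $\mathcal M$ has halted by time $n$, and $0$ otherwise.
\end{lemma}
\begin{proof}
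Let $w$ list the indicators $q_s$ of the states, with the halting state first, the counters $c_j$, and the numbers $z_s=(q_s-c_{j(s)})_+$ for each state $s$ that tests a counter $j(s)$. Then $z_s$ and $q_s-z_s$ are the indicators of the two branches of that test. The next values $q',c'$ are thus nonnegative and are integer linear functions of $w$. Finally, $z_s'=(q_s'-c'_{j(s)})_+$.
\end{proof}

\section{Proximal subgradient algorithm with and without extrapolation}\label{sec:alg}

We recall the method of \cite{P} for a constant step size and a differentiable $g$.

\begin{algorithm}[Proximal subgradient algorithm]\label{alg}
Choose $\tau>0$ and $x_{-1}=x_0\in C$. For $n\in\N$, take $\lambda_n,\mu_n\ge0$ and compute
\begin{gather*}
u_n=x_n+\lambda_n(x_n-x_{n-1}),\qquad v_n=x_n+\mu_n(x_n-x_{n-1}),\\
x_{n+1}\in\prox_{\tau(f+\iota_C)}\big(v_n-\tau A^*\nabla h(Au_n)+\tau\nabla g(x_n)\big).
\end{gather*}
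\end{algorithm}

Constant parameters $\lambda_n=\lambda$ and $\mu_n=\mu$ are admissible in \cite{P} precisely when
\begin{equation}\label{eq:adm}
\tau\beta+\tau\ell\|A\|^2(2\lambda+1)+2\mu<1.
\end{equation}
Our results for $\lambda_n=\mu_n=0$ use the following assumption.
\begin{itemize}
\item[(H)] The functions $h$ and $g$ are finite, differentiable and PLQ. Moreover, $f+\iota_C=\min\{\varphi_1,\dots,\varphi_m\}$ with each $\varphi_i$ proper and PLQ, and the functions
\[
\Psi=\tfrac12\|\cdot\|^2-\tau h\circ A+\tau g,\qquad \Phi_i=\tfrac12\|\cdot\|^2+\tau\varphi_i
\]
are strongly convex.
\end{itemize}

\begin{remark}[Discussion of the assumption]
If $g$ is $\beta$-weakly convex on $\R^d$, the condition on $\Psi$ follows from \eqref{eq:adm}. For short enough steps, the case $m=1$ covers indefinite quadratic programs over polyhedra, least squares and Huber losses, and the $L_1$, SCAD and MCP regularizers. Larger $m$ allows the $L_0$ penalty, cardinality constraints, binary variables and finite unions of polyhedra. The proximal map may then be multivalued, and any selection is allowed.
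\end{remark}

We first study a dual form of the iteration. A \emph{system} on $E$ consists of differentiable convex PLQ functions $a,b_1,\dots,b_m\colon E\to\R$, with $a$ strongly convex, and a family of cells for them. Put $b=\max_ib_i$. An \emph{orbit} is a finite or infinite sequence in which each step satisfies, for some $i_n$,
\begin{equation}\label{eq:orbit}
\nabla a(y_{n+1})=\nabla b_{i_n}(y_n),\qquad b_{i_n}(y_n)=b(y_n).
\end{equation}
A \emph{phase} is an interval of indices on which all $y_n$ lie in one cell and on which all steps satisfy $\nabla a(y_{n+1})=\nabla b_i(y_n)$ for one and the same $i$. A single index is a phase. A system is \emph{homogeneous} if its cells are cones and its functions are quadratic forms on each cell.

\begin{lemma}[Bounded number of phases]\label{l:phases}
\leavevmode
\begin{enumerate}
\item For every homogeneous system, there is $N$ such that each orbit splits into at most $N$ phases.
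\item For every system and every bounded set, there is $N$ such that each orbit in that set splits into at most $N$ phases.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa>0$ be a modulus of strong convexity of $a$. All constants below are independent of the orbit.

(i): We use induction on $\dim E$, the case $\dim E=0$ being trivial.

\emph{Step 1: normalization.} Let $n\ge1$, $i=i_{n-1}$ and $w=y_{n-1}$. The Hessian $B$ of $b_i$ on a cell containing $w$ is positive semidefinite and belongs to a finite list. Hence
\[
b_i(w)=\tfrac12\langle Bw,w\rangle\le K_1\|Bw\|^2=K_1\|\nabla a(y_n)\|^2\le K_2\,a(y_n).
\]
For $t>0$, convexity at $tw$ and Euler's identity give $b_i(y_n)\ge2t\,a(y_n)-t^2b_i(w)$. Taking $t=c_0:=1/K_2$, we obtain
\[
b(y_n)\ge c_0\,a(y_n)\qquad(n\ge1).
\]
In particular, if $n\ge1$ and $y_n\ne0$, then $\nabla b_{i_n}(y_n)\ne0$, and so $y_{n+1}\ne0$. We discard $y_0$ at the cost of one phase. The remaining orbit is either identically zero, which is one phase, or nowhere zero.

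In the latter case, the points $\hat y_n=y_n/\sqrt{a(y_n)}$ lie in the compact set $X=\{a=1,\ b\ge c_0\}$, and
\begin{equation}\label{eq:norm}
\nu_n\nabla a(\hat y_{n+1})=\nabla b_{i_n}(\hat y_n),\qquad \nu_n=\sqrt{a(y_{n+1})/a(y_n)}.
\end{equation}
Both gradients are bounded, and by Euler's identity they are bounded away from zero. The same therefore holds for $\nu_n$.

\emph{Step 2: descent.} Put $\Delta_n=\|\hat y_{n+1}-\hat y_n\|$ and $V_i=-b_i/a$ on $E\setminus\{0\}$. Since $a(\hat y_{n+1})=a(\hat y_n)$,
\[
b(\hat y_{n+1})-b(\hat y_n)\ge\nu_n\langle\nabla a(\hat y_{n+1}),\hat y_{n+1}-\hat y_n\rangle\ge\tfrac12\nu_n\kappa\Delta_n^2.
\]
By \eqref{eq:norm}, $\nabla b_{i_n}(\hat y_n)-\nu_n\nabla a(\hat y_n)=O(\Delta_n)$. Pairing with $\hat y_n$ gives $b(\hat y_n)-\nu_n=O(\Delta_n)$, and consequently
\begin{equation}\label{eq:res}
-\nabla V_{i_n}(\hat y_n)=\nabla b_{i_n}(\hat y_n)-b(\hat y_n)\nabla a(\hat y_n)=O(\Delta_n).
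\end{equation}
Thus $(\hat y_n)$ satisfies \eqref{eq:descent}. By compactness and Lemma~\ref{l:length}, it suffices to find, for each $e\in X$, a neighborhood $O$ such that orbits with all $\hat y_n\in O$ have a bounded number of phases.

\emph{Step 3: reduction of dimension.} Set
\[
\rho=b(e),\qquad I=\{i:\nabla b_i(e)=\rho\nabla a(e)\},\qquad E'=\nabla a(e)^\perp.
\]
If $O$ is small, \eqref{eq:res} forces $i_n\in I$ for every step within $O$. If $I=\varnothing$, there is no such step. Otherwise, note that $b_i(e)=\rho$ for $i\in I$ by Euler's identity, and that $E=\R e\oplus E'$. By \eqref{eq:loc} at $e$ and homogeneity,
\begin{equation}\label{eq:split}
a(te+z)=t^2+\widetilde a(z),\qquad b_i(te+z)=\rho t^2+\widetilde b_i(z)\quad(i\in I)
\end{equation}
on an open cone $\{te+z:z\in E',\ \|z\|<\varepsilon t\}$. We take $O$ inside this cone. For small $\varepsilon$, a point $te+z$ of the cone lies in a cell $\sigma\ni e$ if and only if $z\in T_\sigma$. Each $T_\sigma$ contains the line $\R e$, so $T_\sigma\cap E'$ has full dimension in $E'$. These cones and the restrictions of $\widetilde a$ and $(\widetilde b_i)_{i\in I}$ form a homogeneous system on $E'$.

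Write $y_n=t_ne+z_n$. By \eqref{eq:split}, for any $i\in I$ the equation $\nabla a(y_{n+1})=\nabla b_i(y_n)$ is equivalent to
\[
t_{n+1}=\rho t_n,\qquad \nabla(\widetilde a|_{E'})(z_{n+1})=\nabla(\widetilde b_i|_{E'})(z_n).
\]
Also, $i_n$ maximizes $\widetilde b_i(z_n)$ over $I$. Hence $(z_n)$ is an orbit of the reduced system, and by induction it has a bounded number of phases. Since the equation for $t_n$ does not depend on $i$, each of them is a phase of $(y_n)$.

(ii): Let $X$ be a closed ball containing the given set, and put $V_i=a-b_i$. With $\Delta_n=\|y_{n+1}-y_n\|$,
\[
b(y_{n+1})-b(y_n)\ge\langle\nabla a(y_{n+1}),y_{n+1}-y_n\rangle\ge a(y_{n+1})-a(y_n)+\tfrac\kappa2\Delta_n^2,
\]
and $\nabla V_{i_n}(y_n)=\nabla a(y_n)-\nabla a(y_{n+1})$. So \eqref{eq:descent} holds, and it again suffices to consider orbits in a small neighborhood of a point $\bar y\in X$. By continuity, every step of such an orbit uses an index in
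\[
I=\{i:b_i(\bar y)=b(\bar y),\ \nabla b_i(\bar y)=\nabla a(\bar y)\}.
\]
If $I=\varnothing$, there is no step. Otherwise, by \eqref{eq:loc}, $(y_n-\bar y)$ is an orbit of the homogeneous system $\widetilde a,(\widetilde b_i)_{i\in I}$, and its phases are phases of $(y_n)$. Now apply (i).
\end{proof}

\begin{theorem}[Bounded switching without extrapolation]\label{t:switch}
Assume \textup{(H)}, let $\lambda_n=\mu_n=0$, and let $D\subset\R^d$ be bounded. There is $N$ such that every sequence in $D$ generated by Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item The set $\N$ splits into at most $N$ intervals, on each of which $x_{n+1}=Mx_n+\zeta$. The pair $(M,\zeta)$ belongs to a fixed finite list, and $M$ is diagonalizable with nonnegative eigenvalues.
\item For every affine function $l$, the sign of $l(x_n)$ changes at most $(2d+4)N$ times. In particular, the support of $x_n$ and the active set in any fixed finite system of linear inequalities change a bounded number of times.
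\item The sequence converges to a point $x^*$. For every $n$ in the last interval, the linear system
\[
\sum_{j=0}^d\omega_j=1,\qquad\sum_{j=0}^d\omega_j(x_{n+j+1}-x_{n+j})=0
\]
is solvable, and each solution satisfies $x^*=\sum_{j=0}^d\omega_jx_{n+j}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): The conjugates $a=\Psi^*$ and $b_i=\Phi_i^*$ are finite, differentiable, convex and PLQ. Moreover, $a$ is strongly convex because $\nabla\Psi$ is Lipschitz. Put $y_n=\nabla\Psi(x_n)$, so that $x_n=\nabla a(y_n)$. The point $x_{n+1}$ minimizes $\min_i\Phi_i-\langle y_n,\cdot\rangle$. Hence $x_{n+1}=\nabla b_i(y_n)$ for some $i$ with $b_i(y_n)=b(y_n)$. Thus $(y_n)$ is an orbit in $\nabla\Psi(D)$, and Lemma~\ref{l:phases} applies. In a phase, let $H\succ0$ and $B\succeq0$ be the Hessians of $a$ and $b_i$ on the cell. Then $x_{n+1}=Mx_n+\zeta$ with $M=BH^{-1}$, which is similar to $H^{-1/2}BH^{-1/2}$.

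(ii): In a phase beginning at $k$,
\begin{equation}\label{eq:form}
x_{k+n}=\xi+n\xi'+\sum_{r\ne1}r^ne_r,\qquad e_r\in\ker(M-rI),
\end{equation}
where $r$ runs over the eigenvalues of $M$ and $0^0=1$. For $n\ge1$, the value $l(x_{k+n})$ is a combination of $1$, $n$ and at most $d$ exponentials with positive bases. By Rolle's theorem, such a function of a real variable vanishes identically or has at most $d+1$ zeros. It therefore causes at most $2d+2$ changes of sign. The first step of the phase and the passage to the next phase add at most two.

(iii): On the last interval, boundedness forces $\xi'=0$ and $e_r=0$ for $r>1$, so $x_n\to x^*=\xi$. Apply \eqref{eq:form} from the index $n$, and put $\pi(t)=\sum_j\omega_jt^j$. The system says that $\pi(1)=1$ and that $\pi(r)=0$ whenever $e_r\ne0$. There are at most $d$ such $r$, and both claims follow.
\end{proof}

The formula in (iii) is minimal polynomial extrapolation \cite{CJ}. The final active set need not be that of $x^*$, as the problem $\min_{x\ge0}x^2$ shows. The formula recovers $x^*$ in either case.

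\begin{theorem}[Exact computation of the limit]\label{t:exact}
In Theorem~\ref{t:switch}, suppose that $m=1$ and that $\tau$, $A$, and the polyhedra and polynomials defining $h$, $g$, $\varphi_1$ are rational. There is $K$, depending only on these data and $D$, such that every run in $D$ from a rational point of bit length $L$ follows a single affine recurrence for $n\ge KL$. For the fixed instance, its limit is rational and computable in time polynomial in $L$.
\end{theorem}
\begin{proof}
The graphs of $\partial\Phi_1$ and $\nabla\Psi$ are finite unions of rational polyhedra, as one sees from the optimality conditions on each piece. Hence the cells and the affine pieces of $\nabla a$ and $\nabla b_1$ can be taken rational. On each rational polyhedron $P_\sigma=\nabla a(\sigma)$, the iteration is a rational affine map. In particular, $x_k$ has bit length $O(L+k)$.

Consider a phase beginning at $k$ in $P_\sigma$, and continue its recurrence for all $n\ge1$ by \eqref{eq:form}. Each affine function defining $P_\sigma$ takes the values
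\[
\gamma+\gamma'n+\sum_{r\ne0,1}\gamma_rr^n.
\]
The number $\gamma'$ belongs to a fixed finite set, because $\xi'$ is the spectral projection of $\zeta$ onto $\ker(M-I)$. The other coefficients are fixed affine functions of $x_k\in D$ with algebraic coefficients. They are bounded, and by Liouville's inequality each is zero or has modulus at least $2^{-O(L+k)}$. Consequently, the dominant term determines the sign for all $n\ge K'(L+k)$, where $K'$ is a fixed integer.

If the phase contains the index $k+K'(L+k)$, the continued recurrence stays in $P_\sigma$ forever, and so it coincides with the run. Otherwise the next phase begins no later than that index. There are at most $N$ phases, which proves the first claim. Computing $\lceil KL\rceil+d+1$ iterates and solving the system in Theorem~\ref{t:switch}(iii) proves the second.
\end{proof}

We now show that these conclusions fail for every other admissible choice of constant rational parameters.

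\begin{theorem}[Universality with extrapolation]\label{t:univ}
Let $\tau>0$, $\lambda\ge0$ and $\mu\in[0,\frac12)$ be rational, with $(\lambda,\mu)\ne(0,0)$. There is an instance of \eqref{eq:P} satisfying \eqref{eq:adm} and \textup{(H)}, with $C=[0,1]^d$, $f=0$, $A=I$ and rational quadratic $h,g$, and there is a computable family of rational points $x_0(k)\in C$, such that Algorithm~\ref{alg} with $\lambda_n=\lambda$, $\mu_n=\mu$ and $x_0=x_0(k)$ behaves as follows.
\begin{enumerate}
\item If $\mathcal M$ does not halt on $k$, then $x_n\to0$ and the active set changes at every step.
\item If $\mathcal M$ halts on $k$, then the last coordinate of $x_n$ equals $1$ for all large $n$.
\end{enumerate}
Although every run converges linearly, no algorithm can compute from $x_0$ a point within distance less than $\frac12$ of its limit $x^*$. Nor can any algorithm compute rational $\gamma>0$ and $\rho\in(0,1)$ such that $\|x_n-x^*\|\le\gamma\rho^n$ for all $n$.
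\end{theorem}
\begin{proof}
\emph{Step 1: the instance.} Choose a rational $s\in(0,\frac12)$ with $s(2\lambda+4)+2\mu<1$, and put
\[
\nu=\mu+s\lambda>0,\qquad\kappa=1-s+\nu,\qquad\vartheta=\frac{\nu\alpha}{2\kappa},
\]
where $\alpha\in(0,\frac12)$ is a sufficiently small rational number, independent of $k$. Note that $\vartheta<\alpha/2<\kappa\alpha$.

The variables are six \emph{clock} coordinates indexed by $\Z_6$, six \emph{layers} in $\R^p$ indexed by $\Z_6$, a starter $x^{\rm st}$, and a last coordinate $x^{\rm out}$. Let $e_j$ be the unit vectors of the clock space. In that space, define
\[
\phi_n=e_{n-1}+\alpha e_n,\qquad
\chi_i(j)=\begin{cases}\alpha&\text{if }j=i-2,\\-\alpha&\text{if }j=i+1,\\-1&\text{otherwise.}\end{cases}
\]
A direct check gives
\begin{equation}\label{eq:gate}
\langle\chi_{n+1},\phi_n\rangle=0,\qquad\langle\chi_i,\phi_n\rangle\le-\alpha\quad(i\ne n+1),\qquad\chi_n=-\phi_{n+1}\ \text{on }\{n,n+1\}.
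\end{equation}
Let $W$ be the symmetric matrix whose only nonzero entries are the following and their transposes.
\begin{itemize}
\item Clock coordinates at cyclic distance $1$, $2$, $3$ are joined with weights $\vartheta-\kappa\alpha$, $\kappa\alpha^2$, $-2\kappa\alpha$, respectively.
\item Each coordinate of layer $i$ is joined to the clock by the vector $\alpha\chi_i$.
\item The block in the rows of layer $i+1$ and the columns of layer $i$ is $\alpha^2U$.
\item The starter is joined to the clock by the vector $\alpha^2\nu(\phi_0-\vartheta^{-1}\phi_{-1})$.
\item The coordinate $x^{\rm out}$ has diagonal entry $2s$ and is joined with weight $\alpha$ to the first coordinate of each layer.
\end{itemize}
Apart from the entry $2s$, we have $W=O(\alpha)$. Set
\[
\tau F(x)=\tfrac12\langle(sI-W)x,x\rangle+2x^{\rm st},\qquad\tau h(x)=-\tfrac s2\|x\|^2,\qquad g=h-F.
\]
For small $\alpha$ we have $\tau\ell=s$ and $\tau\beta\le3s$, so \eqref{eq:adm} and (H) hold. With $P_C$ the projection onto $C$ and $e^{\rm st}$ the unit vector of the starter, the iteration is
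\begin{equation}\label{eq:hb}
x_{n+1}=P_C\big(\kappa x_n-\nu x_{n-1}+Wx_n-2e^{\rm st}\big).
\end{equation}
We call the argument of $P_C$ the \emph{trial point}. Let $x_0(k)$ have starter $1$, clock $\alpha^2\phi_0$, layer $0$ equal to $\alpha^5w_0/\|w_0\|_1$, and all other entries zero.

\emph{Step 2: the simulation.} We claim that the following hold for every $n$ up to and including the halting time, if there is one.
\begin{itemize}
\item The clock equals $c_n\phi_n$, where $c_0=\alpha^2$ and $\vartheta/2\le c_n/c_{n-1}\le\vartheta$ for $n\ge1$.
\item Layer $n$ equals a positive multiple $z_n$ of $w_n$, with $\|z_n\|_1\le\alpha^3c_n$, and the other layers vanish.
\item We have $x_n^{\rm out}=0$, and $x_n^{\rm st}=0$ if $n\ge1$.
\end{itemize}
Assume this up to a time $n$ at which $\mathcal M$ has not halted. Let $W_{\rm c}$ be the clock block of $W$. The clock part of the trial point is
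\[
c_n\big(\kappa\phi_n+W_{\rm c}\phi_n-\nu r\phi_{n-1}\big)+\alpha\|z_n\|_1\chi_n.
\]
Here $r=c_{n-1}/c_n$ if $n\ge1$. For $n=0$, the starter makes the formula valid with $r=1/\vartheta$. In both cases $\nu r\ge2\kappa/\alpha$. The vector in parentheses has the entries
\[
\begin{array}{c|l@{\qquad\qquad}c|l}
n&\vartheta&n+3&-\kappa\alpha^2\\
n+1&\alpha\vartheta&n-2&\vartheta-\kappa\alpha+\kappa\alpha^3-\nu r\\
n+2&-2\kappa\alpha+\kappa\alpha^3&n-1&\kappa+\alpha(\vartheta-\kappa\alpha)-\alpha\nu r.
\end{array}
\]
Those outside $\{n,n+1\}$ are at most $-\kappa\alpha^2$, and layer $n$ contributes at most $\alpha^4c_n$ in modulus. By \eqref{eq:gate}, the new clock is therefore $c_{n+1}\phi_{n+1}$, where for small $\alpha$
\[
c_{n+1}=\vartheta c_n-\alpha\|z_n\|_1\in[\vartheta c_n/2,\vartheta c_n].
\]
Again by \eqref{eq:gate}, the trial point in layer $n+1$ is exactly $\alpha^2Uz_n$. Thus $z_{n+1}=\alpha^2(Uz_n)_+$ is a positive multiple of $w_{n+1}$. It satisfies the required bound once $\alpha^2\|U\|_{1\to1}\le\vartheta/2$. In every other layer, the entries of the trial point are at most
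\[
-\alpha^2c_n+(\kappa+1)\alpha^3c_n<0.
\]
The trial value of the starter is at most $-1+O(\alpha)$, and that of $x^{\rm out}$ is zero. No entry exceeds $1$. This proves the claim, and (i) follows.

\emph{Step 3: halting.} All iterates are nonnegative, so for every $n$,
\[
x_{n+1}^{\rm out}=P_{[0,1]}\big((1+s)x_n^{\rm out}+\nu(x_n^{\rm out}-x_{n-1}^{\rm out})+\delta_n\big),\qquad\delta_n\ge0.
\]
By induction, $(x_n^{\rm out})$ is nondecreasing and $x_{n+1}^{\rm out}\ge\min\{1,(1+s)x_n^{\rm out}+\delta_n\}$. At the halting time, Step~2 gives $\delta_n>0$. This proves (ii).

Linear convergence follows from \eqref{eq:adm} and \cite[Theorem~3.4 and Remark~3.5]{P}. The last coordinate of the limit is $1$ or $0$ according as $\mathcal M$ halts or not. An approximation with error less than $\frac12$ would therefore decide halting. Computable $\gamma$ and $\rho$ would give such an approximation, since the iterates are computable.
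\end{proof}

\begin{remark}[The dichotomy]
Theorem~\ref{t:exact} applies to the instance just constructed. With the same data, step size and starting points, setting $\lambda=\mu=0$ turns an uncomputable limit into one computable in polynomial time. The concave choice of $h$ serves only to convert $\lambda$ into momentum. When $\lambda=0$, \eqref{eq:hb} is the projected heavy ball method, which does not depend on how $F$ is split.
\end{remark}

\section{Case studies}\label{sec:case}

\subsection{Compressed sensing with $L_1$ regularization}

Consider the LASSO problem
\begin{equation}\label{eq:lasso}
\min_{x\in\R^d}\ \tfrac12\|Ax-b\|^2+\gamma\|x\|_1,
\end{equation}
with $f=\gamma\|\cdot\|_1$ and $g=0$. Without extrapolation, Algorithm~\ref{alg} is ISTA. If $\tau\|A\|^2<1$, runs from a bounded set stay in a bounded set by nonexpansiveness. By Theorem~\ref{t:switch}, their supports change a uniformly bounded number of times, for all $A$, $b$ and $\gamma>0$.

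FISTA uses $\lambda_n=\mu_n=(t_{n-1}-1)/t_n$, where $t_{-1}=t_0=1$ and $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$. With $\underline\lambda=\frac15$, these parameters satisfy
\begin{equation}\label{eq:sched}
\mu_n=\lambda_n,\qquad\lambda_0=\lambda_1=0,\qquad\underline\lambda\le\lambda_n\le1\quad(n\ge2).
\end{equation}

\begin{theorem}[Universality of FISTA]\label{t:fista}
Let $\underline\lambda,\varepsilon\in(0,1)$. There are rational data $A,b,\gamma$ with $(1-\varepsilon)I\preceq A^TA\prec I$, two indices $j_1,j_2$, and a bounded computable family of rational points $x_0(k)$ with the following property. For $\tau=1$ and any parameters satisfying \eqref{eq:sched}, the run on \eqref{eq:lasso} from $x_0(k)$ converges to the unique minimizer, and its support changes at every step $n\ge3$. The support of some $x_n$ with $n\ge3$ contains both $j_1$ and $j_2$ if and only if $\mathcal M$ halts on $k$.
\end{theorem}
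\begin{proof}
All constants chosen below are positive, rational and independent of $k$.

\emph{Step 1: a homogeneous recurrence.} We again use six clock coordinates and six layers. Choose $\alpha$ small, with $\alpha\le\underline\lambda/40$, and put $\omega=\alpha/5$. Define a symmetric matrix $W$ as follows.
\begin{itemize}
\item The clock block has diagonal entries $4$, entries $1$ between neighbors in $\Z_6$, and entries $\omega$ elsewhere.
\item The block $R$ on the layers has diagonal $\frac1{16}I$, and blocks $\nu U$ and $\nu U^T$ in positions $(i+1,i)$ and $(i,i+1)$. We take $\nu$ so small that $R\succ0$ and $\|R\|_{\infty\to\infty}\le\frac18$.
\item Clock coordinate $j$ is joined with weight $\eta$ to every coordinate of every layer other than $j+1$ and $j+2$.
\end{itemize}
Here $\eta\le\alpha$ is chosen sufficiently small after $\alpha$, so that in particular $W\succ0$. For $M=\alpha W$, consider
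\begin{equation}\label{eq:hom}
y_{n+1}=\big((1+\lambda_n)My_n-\lambda_nMy_{n-1}\big)_+\qquad(n\ge2).
\end{equation}
Put $\pi_1=1$, $\pi_{n+1}=\alpha(1+\lambda_n)\pi_n$ and $y_n=\pi_n\hat y_n$. Then
\[
\hat y_{n+1}=(W\hat y_n-K_nW\hat y_{n-1})_+,\qquad K_n=\frac{\lambda_n}{\alpha(1+\lambda_n)(1+\lambda_{n-1})}\in\Big[10,\frac1{2\alpha}\Big].
\]
Say that a vector has \emph{type $n$ and amplitude $c>0$} if its clock is $ce_n$, layer $n$ has entries in $[0,\eta^2c]$, layer $n-1$ has entries in $[0,3\eta c]$, and the other layers vanish. Suppose that $\hat y_{n-1}$ and $\hat y_n$ have types $n-1$ and $n$, with $c_n/c_{n-1}\in[\frac12,2]$. Let $z_n$ be layer $n$ of $\hat y_n$. We examine $W\hat y_n-K_nW\hat y_{n-1}$.

The layers contribute $O(\eta^2/\alpha)c_n$ to each clock coordinate, which is less than $\omega c_n$ in modulus for small $\eta$. The clock contributes $c_n-K_n\omega c_{n-1}\in[\frac45c_n,c_n]$ to coordinate $n+1$, and at most $-4\omega c_n$ to each other clock coordinate. So the new clock is $c_{n+1}e_{n+1}$ with $c_{n+1}/c_n\in[\frac12,2]$.

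In layer $n+1$, the vector $W\hat y_{n-1}$ vanishes and $W\hat y_n=\nu Uz_n$. Hence
\[
z_{n+1}=\nu(Uz_n)_+,\qquad\|z_{n+1}\|_\infty\le\tfrac18\eta^2c_n\le\eta^2c_{n+1}.
\]
In every layer, the entries of $W\hat y_n$ are at most $\frac{11}8\eta c_n$. In layer $n$ we have $W\hat y_{n-1}=\nu Uz_{n-1}$, so the new entries are at most
\[
\tfrac{11}8\eta c_n+\tfrac18K_n\eta^2c_{n-1}\le\tfrac32\eta c_n\le3\eta c_{n+1}.
\]
In the remaining layers, the entries of $W\hat y_{n-1}$ are at least $\frac58\eta c_{n-1}$. Since $K_n\ge10$, these layers become zero. Thus $\hat y_{n+1}$ has type $n+1$.

Start with $\hat y_1$ and $\hat y_2$ having clocks $e_1$ and $e_2$, and with all layers zero except $z_2=\eta^2w_0/\|w_0\|_\infty$. Then $z_n$ is a positive multiple of $w_{n-2}$ for all $n\ge2$. Also $y_n\to0$, uniformly in $k$, since $\pi_{n+1}c_{n+1}\le4\alpha\pi_nc_n$. Let $j_1$ be clock coordinate $0$ and let $j_2$ be the first coordinate of layer $0$. Both are positive at time $n$ exactly when $6$ divides $n$ and $\mathcal M$ has halted by time $n-2$.

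\emph{Step 2: starting from rest.} Choose distinct small $r_1,r_2,r_3\le\frac18$. To the space of Step~1, which we call the main block, append six copies $s^{j,\pm}$, $j=1,2,3$. Extend $M$ to a symmetric matrix $\widehat M$ by giving $s^{j,\pm}$ the diagonal block $r_jI$ and joining it to the main block by $\pm\theta I$. If $\alpha$ and the $r_j$ are small, and then $\theta\le\frac18$ is small, we have $0\prec\widehat M\preceq\varepsilon I$. Let $\zeta$ be $0$ on the main block and $\mathbf1$ on the copies, and consider
\begin{equation}\label{eq:orth}
x_{n+1}=(\widehat Mu_n-\zeta)_+,\qquad x_{-1}=x_0.
\end{equation}
Define vectors $\delta_1,\delta_2,\delta_3$ by the Vandermonde system
\[
2\theta\sum_j\delta_j=0,\qquad2\theta\sum_jr_j\delta_j=My_1,\qquad2\theta\sum_jr_j^2\delta_j=My_2-M(My_1)_+.
\]
Since \eqref{eq:hom} is positively homogeneous, we may scale $(y_n)$ by a fixed small factor so that all $y_n$, $My_1$ and all $\delta_j$ have entries of modulus at most $1$. Let $x_0(k)$ vanish on the main block, and set $s_0^{j,\pm}=(r_j^{-1}+2r_j^{-2})\mathbf1\pm\delta_j$. As $\lambda_0=\lambda_1=0$, the main blocks of $x_1$ and $x_2$ are $0$ and $(My_1)_+$, while
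\[
s_1^{j,\pm}=2r_j^{-1}\mathbf1\pm r_j\delta_j,\qquad s_2^{j,\pm}=\mathbf1\pm r_j^2\delta_j.
\]
Hence the main blocks of $\widehat Mx_1$ and $\widehat Mx_2$ are $My_1$ and $My_2$. By induction on $n\ge2$, the entries of $\widehat Mu_n-\zeta$ on the copies are at most $4r_j+3\theta-1<0$, and the main block of $x_{n+1}$ is $y_{n+1}$. Thus $x_n=(y_n,0)$ for all $n\ge3$.

\emph{Step 3: the LASSO data.} The rational positive definite matrix $I-\widehat M$ equals $A^TA$ for a rational rectangular matrix $A$, by an $LDL^T$ factorization and the four-square theorem. Choose $\gamma\ge1$ larger than every $\|\widehat Mu_n-\zeta\|_\infty$ in the runs above, and choose a rational $b$ with $A^Tb=\gamma\mathbf1-\zeta$. Soft thresholding at level $\gamma$ sends $t+\gamma$ to $t_+$ whenever $t\ge-2\gamma$. So Algorithm~\ref{alg} for \eqref{eq:lasso} coincides with \eqref{eq:orth} on these runs. Finally, $\|A^Tb\|_\infty\le\gamma$ and $A^TA\succ0$, so their limit $0$ is the unique minimizer.
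\end{proof}

\subsection{Optimal power flow with photovoltaic placement}

The direct current model in \cite[Section~4.2]{P} has convex quadratic $h$ and $g$ and a polyhedral feasible set. It satisfies (H) with $m=1$ whenever $\tau\ell<1$. If the placement variables are kept binary, the feasible set is a finite union of polyhedra, and (H) holds with $m>1$. In both formulations, Theorem~\ref{t:switch} shows that along bounded runs without extrapolation the set of binding line and generator limits changes a bounded number of times. After finitely many steps, one linear solve returns the exact limit. No strict complementarity or independence of the active constraints has to be checked.

\section{Conclusion}\label{sec:con}

For quadratic programs over polytopes and admissible constant rational parameters, bounded switching holds on all instances exactly when both extrapolation parameters vanish. The same condition determines whether the limit is computable from the starting point on every rational instance. The constants in the linear rate of the extrapolated method therefore cannot be made effective in general. Our universal instances violate strict complementarity, so they are consistent with the identification theorems for nondegenerate problems. We have not treated restarted schedules, or data that are not piecewise linear-quadratic, such as the $L_1-L_2$ regularizer, the Lorentzian loss and the alternating current model of \cite{P}.

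\end{document}
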